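# Implicit Margin Maximization in Gaussian Policy Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

When the reward only records whether the agent failed, a whole region of deterministic controllers is optimal. Some of them are robust and others barely succeed. We ask which one policy gradient (PG) selects when it learns the variance of a Gaussian policy together with the mean.

Consider a deterministic, finite-horizon task with scalar actions, whose successful action sequences form a convex body. Let the policy mean be affine in the past actions, with one log-standard deviation per step. We prove that exact gradient ascent, from any initialization and with a small enough constant step size, finds *John's ellipsoid*, the largest ellipsoid inside the body. The mean action sequence converges to its center, and the covariance at iteration $t$, multiplied by $2\log t$, converges to its matrix. Thus, with no entropy bonus, the policy asymptotically has the largest entropy among equally safe Gaussians. The same holds for time-varying state feedback in symmetric linear regulation tasks.

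We then allow general stochastic dynamics and smooth means, assuming a regular failure set, a positive initial safety margin and a small initial variance. We give an exact condition on the ratio of the mean and variance step sizes, assumed monotone in the variance, under which all limit points are first-order stationary for the margin. Equal step sizes satisfy it, while the ratio suggested by worst-case safety bounds does not. With high probability, a REINFORCE variant has the same bias and fails only $O((\log\log T)^3)$ times in $T$ episodes.

## 1 Introduction

Policy gradient (PG) methods [21] are commonly used to learn a stochastic policy whose mean is later deployed as a deterministic controller [14]. On a physical system, the quality of this controller is not fully described by its return. In pole balancing, for instance, every controller that keeps the pole up collects the maximum reward, whether it can withstand a strong push or only a weak one. The objective does not distinguish between them, so the choice is made by the learning dynamics.

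The policy variance is central to these dynamics. Papini, Battistello and Restelli [16] stress that it affects the quality of the final solution, and they seek a way to keep exploration high while keeping performance under control. Building on safe policy gradients [17], they derive step sizes that guarantee improvement. These are proportional to $\sigma^2$ for the mean and constant for $\log\sigma$. Later work proves convergence in performance under gradient domination, with a fixed, scheduled or learned variance [14, 15]. None of these results says which optimal controller is reached, or how much exploration is retained along the way.

In supervised learning, the analogous question has a well-known answer. Gradient descent on separable data converges in direction to the maximum-margin linear classifier [19]. For homogeneous and quasi-homogeneous networks it approaches first-order points of a margin problem [13, 11]. Less is known in reinforcement learning. Softmax actor-critic with finitely many actions is biased towards high-entropy optimal policies [8], and the extrapolation of learned linear-quadratic controllers has been studied in [18]. Robustness can also be induced by an explicit entropy bonus [6]. Outside reinforcement learning, Gaussian adaptation maximizes entropy at a fixed success probability by design [10], and the volume-preserving maps that maximize the Gaussian measure of a convex body are studied in [2]. To our knowledge, the limit of unregularized Gaussian PG with a learned variance has not been characterized.

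Our contribution is three-fold. First, for convex tasks and affine policies, we identify this limit from every initialization: it is given by John's ellipsoid [9] of the set of successful action sequences. Second, for general dynamics and a low-variance initial policy with positive margin, we show that PG performs ascent on the *safety margin*, the size of the smallest action disturbance that causes a failure. We determine exactly which monotone step-size ratios let this ascent reach stationarity. Third, we extend the latter result to an algorithm that only observes sampled episodes.

Section 2 introduces the setting. Section 3 treats general dynamics with exact gradients, Section 4 treats convex tasks, and Section 5 treats sampled gradients. All proofs are in Appendix A.

## 2 Preliminaries

In this section, we define the tasks, the policies and the margin.

### 2.1 Gaussian Policies and Failures

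We consider an episodic Markov decision process with horizon $H$, a Borel state space, actions in $\mathbb R^d$, initial distribution $\rho$ and transition kernel $\mathcal P$. The kernel is only required to be measurable, and policies may depend on the time step. A trajectory is $\tau=(s_0,a_0,\dots,a_{H-1},s_H)$, and $N=Hd$ is its number of action coordinates.

A measurable set $\mathcal F$ of trajectories contains the *failures*. The performance is $J=1-p$, where $p$ is the probability of failure. Other bounded returns, such as survival time, reduce to this case. To see this, normalize the shortfall from the maximum return to $[0,1]$, append an independent uniform variable to $s_H$, and declare a failure when this variable is below the shortfall. This changes $J$ only by an affine map.

Given $s_h$, the coordinates of $a_h$ are independent, with

$$a_{h,i}\sim\mathcal N\big(\mu_{\upsilon}(s_h)_i,\ \sigma^2e^{2\zeta_{h,i}}\big),\qquad \sigma=e^{\omega},\qquad \sum_{h,i}\zeta_{h,i}=0. \tag{1}$$

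The scalar $\omega$ sets the overall level of exploration. The vector $\upsilon$ collects all other parameters, and $\zeta$ is a linear function of $\upsilon$.

With a single variance, as in [16], we have $\zeta=0$. Suppose instead that there are $n$ log-standard deviations, each governing $N/n$ coordinates. Then $\omega$ is their average, and their deviations from the average are part of $\upsilon$. Gradient ascent with step size $\alpha$ on the original parameters becomes gradient ascent with step size $\alpha$ on $\upsilon$ and $\alpha/n$ on $\omega$.

Define the *disturbance* $\xi\in\mathbb R^N$ and the *energy* of a trajectory by

$$\xi_{h,i}=e^{-\zeta_{h,i}}\big(a_h-\mu_\upsilon(s_h)\big)_i,\qquad E_\upsilon(\tau)=\tfrac12\|\xi\|^2 .$$

Under the policy, $\xi/\sigma$ is standard normal. The measure $\Lambda(\mathrm d\tau)=\rho(\mathrm ds_0)\prod_h \mathrm da_h\,\mathcal P(\mathrm ds_{h+1}|s_h,a_h)$ does not depend on the policy, and

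$$p(\upsilon,\sigma)=(2\pi\sigma^2)^{-N/2}\int_{\mathcal F}e^{-E_\upsilon(\tau)/\sigma^2}\,\Lambda(\mathrm d\tau). \tag{2}$$

We assume $\Lambda(\mathcal F)>0$, and write $\mathbb E_{\mathcal F}$ for the expectation under the policy, conditioned on failure.

### 2.2 Safety Margins

**Definition 2.1.** The *failure energy* of $\upsilon$ is $M(\upsilon)=\operatorname{ess\,inf}_{\tau\in\mathcal F}E_\upsilon(\tau)$, taken with respect to $\Lambda$. The *margin* is $r(\upsilon)=\sqrt{2M(\upsilon)}$.

Equivalently, $r(\upsilon)$ is the largest radius such that the deterministic controller $\mu_\upsilon$ succeeds with probability one under almost every disturbance $\xi$ of smaller norm. In structural engineering, the analogous quantity is the reliability index [7].

In Sections 3 and 5, $\upsilon$ ranges over a compact convex set $\Upsilon$, with Euclidean projection $\Pi$.

**Definition 2.2.** A point $\upsilon\in\Upsilon$ is *margin-stationary* if $M(\upsilon')\le M(\upsilon)+o(\|\upsilon'-\upsilon\|)$ as $\upsilon'\to\upsilon$ in $\Upsilon$.

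**Assumption 2.3.** On a neighborhood of $\Upsilon$, $E_\upsilon(\tau)$ is twice continuously differentiable in $\upsilon$, and $\|\nabla E_\upsilon\|+\|\nabla^2E_\upsilon\|\le C(1+E_\upsilon)$ for a constant $C$.

This holds whenever the first two derivatives of $\mu_\upsilon(s)$ in $\upsilon$ are continuous and uniformly bounded. Examples are linear means with bounded features and smooth neural networks with bounded inputs.

**Assumption 2.4.** There are $c>0$ and $\kappa\ge1$ such that, for all $\upsilon\in\Upsilon$ and $u\in(0,1]$,

$$\Lambda\big(\mathcal F\cap\{E_\upsilon\le M(\upsilon)+u\}\big)\ge c\exp(-u^{-\kappa}).$$

This excludes failure sets that are extremely thin near their lowest-energy points. For example, let the initial state be fixed, the dynamics deterministic and Lipschitz, and the means uniformly Lipschitz in the state. If every failing action sequence is the apex of a fixed-size cone of failing sequences, the left-hand side is at least $cu^N$, and the assumption holds.

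## 3 Adaptive Exploration and the Margin

In this section, we study exact gradient updates for general dynamics. Equation (2) expresses the failure probability as an exponential loss over failing trajectories, which suggests the soft minimum $M_\sigma(\upsilon)=-\sigma^2\log p(\upsilon,\sigma)$. Smoothed margins of this kind are a standard tool in classification [13].

**Lemma 3.1.** *Under Assumptions 2.3 and 2.4, there are $b\in(0,1]$ and positive constants $C,G,\ell$ such that, for all $\upsilon,\upsilon'\in\Upsilon$ and $\sigma\le1/2$:*

*(a) $|M_\sigma(\upsilon)-M(\upsilon)|\le C\sigma^b$ and $\mathbb E_{\mathcal F}[(E_\upsilon-M(\upsilon))^2]\le C\sigma^{2b}$.*

*(b) $\nabla M_\sigma=\mathbb E_{\mathcal F}[\nabla E_\upsilon]$, and*

$$\nabla_\upsilon J=\frac p{\sigma^2}\nabla M_\sigma,\qquad \partial_\omega J=-\frac p{\sigma^2}\,\mathbb E_{\mathcal F}[2E_\upsilon-N\sigma^2]. \tag{3}$$

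*(c) As a function of $(\upsilon,\omega)$, $\log p$ satisfies $\|\nabla\log p\|\le C\sigma^{-2}$ and $\|\nabla^2\log p\|\le C\sigma^{-4}$.*

*(d) $M$ is $G$-Lipschitz, $M-\frac\ell2\|\cdot\|^2$ is concave, and*

$$M(\upsilon')\le M(\upsilon)+\langle\nabla M_\sigma(\upsilon),\upsilon'-\upsilon\rangle+\tfrac\ell2\|\upsilon'-\upsilon\|^2+C\sigma^b. \tag{4}$$

Part (a) says that, at small variance, a typical failure is caused by a disturbance of nearly minimal energy. Exploration therefore supplies the learner with nearly worst-case examples. By (3), the two gradients share the same vanishing factor. The progress made on the margin before exploration dies out thus depends on the ratio of the two step sizes.

Fix $\beta>0$, $q\ge0$ and a nondecreasing function $\varrho:(0,\infty)\to(0,\infty)$. With $\beta_t=\beta\sigma_t^q$, consider

$$\upsilon_{t+1}=\Pi\big(\upsilon_t+\varrho(\sigma_t)\beta_t\nabla_\upsilon J(\upsilon_t,\omega_t)\big),\qquad \omega_{t+1}=\omega_t+\beta_t\,\partial_\omega J(\upsilon_t,\omega_t). \tag{5}$$

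Plain projected gradient ascent has $q=0$ and constant $\varrho$. We write $J_t=J(\upsilon_t,\omega_t)$.

**Theorem 3.2.** *Let Assumptions 2.3 and 2.4 hold. Fix $\underline M>0$ and $0<\delta<\min\{1,\underline M/2\}$. There is $\bar\sigma>0$ such that, whenever $M(\upsilon_0)\ge\underline M$ and $\sigma_0\le\bar\sigma$, the iterates (5) satisfy the following.*

*(i) $M(\upsilon_t)\ge M(\upsilon_0)-\delta$ for all $t$, $M(\upsilon_t)$ converges to a limit $M_\infty$, and $\sigma_t\downarrow0$.*

*(ii) If*

$$\int_0^1\varrho(\sigma)\,\frac{\mathrm d\sigma}\sigma=\infty, \tag{6}$$

*then every limit point of $(\upsilon_t)$ is margin-stationary.*

*(iii) If (6) fails, then $\upsilon_t$ converges to a point within distance $\delta$ of $\upsilon_0$.*

*(iv) $J_t$ is nondecreasing, $1-J_t=t^{-1+o(1)}$, and $\sigma_t^2\log t\to M_\infty$.*

By the concavity in Lemma 3.1(d), $\upsilon$ is margin-stationary exactly when $M(\upsilon')\le M(\upsilon)+\frac\ell2\|\upsilon'-\upsilon\|^2$ for all $\upsilon'\in\Upsilon$. The margin-stationary set is therefore closed. By (iii), condition (6) is then necessary in every task that has a non-stationary parameter with positive margin.

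Part (iv) holds in both cases. The performance improves monotonically to the optimum, with the same exponent, whether or not the margin improves. Constant ratios satisfy (6), and no positive power of $\sigma$ does. In particular, the safe step sizes of [16] are in the ratio $\varrho\propto\sigma^2$, which leaves a fragile initial controller almost unchanged when used in (5). Multiplying the variance step by $\sigma^2$ as well restores (6). We do not analyze the alternating updates or the meta-gradient of [16].

## 4 Convex Tasks

In this section, we remove the projection and the restrictions on the initial policy, and we identify the limit. The dynamics are deterministic, the initial state is fixed, actions are scalar, and each step has its own log-standard deviation. An episode succeeds when $a=(a_0,\dots,a_{H-1})$ belongs to a set $\mathcal K\subset\mathbb R^H$. We consider two settings.

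**(A) Convex tasks.** $\mathcal K$ is any convex body, that is, a compact convex set with nonempty interior. The mean at step $h$ is $f_h+\sum_{j<h}L_{hj}a_j$, with parameters $f_h$ and $L_{hj}$. Strictly feasible linear control problems with bounded actions, convex state constraints and a convex goal set are of this type.

**(B) Regulation tasks.** The dynamics are $s_{h+1}=As_h+Ba_h$ with $s_0=0$. Success requires $(s_h,a_h)\in\mathcal X_h$ for all $h<H$. Each $\mathcal X_h$ is a closed, convex, symmetric neighborhood of the origin, bounded in the action coordinate. The mean at step $h$ is $K_hs_h$. The component of $K_h$ orthogonal to the states reachable in $h$ steps has no effect and zero gradient, so we discard it. Here too, $\mathcal K$ is a convex body.

In both settings $a=f+La+\operatorname{diag}(e^\zeta)\xi$, with $L$ strictly lower triangular. In (B), $f=0$ and $L$ is an injective linear function of the gains. Hence

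$$a\sim\mathcal N(m,\Sigma),\qquad m=(I-L)^{-1}f,\qquad \Sigma=\sigma^2\Gamma\Gamma^T,\qquad \Gamma=(I-L)^{-1}\operatorname{diag}(e^\zeta). \tag{7}$$

The matrix $\Gamma$ is lower triangular, with positive diagonal and determinant one. Let $\mathbb B$ be the unit ball. The margin is the largest $r$ with $m+r\Gamma\mathbb B\subseteq\mathcal K$, and it is zero if $m\notin\mathcal K$.

By John's theorem [9, 1], every convex body contains a unique ellipsoid of maximal volume. We write this ellipsoid as $\mathcal E^*=m^*+(\Sigma^*)^{1/2}\mathbb B$ and set $r^*=(\det\Sigma^*)^{1/(2H)}$.

**Lemma 4.1.** *In settings (A) and (B), Assumptions 2.3 and 2.4 hold on every compact convex $\Upsilon$. The margin has a unique maximizer $\upsilon^*$, with value $r^*$ and ellipsoid $\mathcal E^*$. For every $r_0>0$, the set $\mathcal U=\{\upsilon:r(\upsilon)\ge r_0\}$ is compact. Moreover, there is $C$ such that every $\upsilon\in\mathcal U$ is the start of a curve $(\upsilon^\theta)_{\theta\in[0,1]}$ with*

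$$\|\upsilon^\theta-\upsilon\|\le C\theta,\qquad r(\upsilon^\theta)\ge r(\upsilon)+\theta\,(r^*-r(\upsilon)). \tag{8}$$

To control the iterates before the variance is small, we use $R(\upsilon,\sigma)=\sigma\Phi^{-1}(J)$, where $\Phi$ is the standard normal distribution function. This has the form of the certified radius in randomized smoothing [4]. Its monotonicity in $\sigma$, stated next, is the Landau–Shepp inequality [12].

**Lemma 4.2.** *In settings (A) and (B):*

*(a) If $J>1/2$, then $R(\upsilon,\sigma)\le r(\upsilon)$, $\partial_\omega J<0$, and $R(\upsilon,\sigma')\ge R(\upsilon,\sigma)$ for all $\sigma'\le\sigma$.*

*(b) For every $J_0>0$ there is $c>0$ such that $\|\nabla J\|\ge c$ whenever $J_0\le J\le3/4$.*

We can now state the main result.

**Theorem 4.3.** *Consider setting (A) or (B). For every initial policy there is $\bar\alpha>0$ such that exact, unprojected gradient ascent on the mean parameters and the log-standard deviations, with any constant step size $0<\alpha\le\bar\alpha$, satisfies the following.*

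*(i) $J_t$ is nondecreasing and tends to one.*

*(ii) $\upsilon_t\to\upsilon^*$, and the mean and covariance of the action sequence satisfy*

$$m_t\to m^*,\qquad (2\log t)\,\Sigma_t\to\Sigma^* .$$

*(iii) From some iteration on, the ellipsoids $\mathcal E_t=m_t+\Phi^{-1}(J_t)\Sigma_t^{1/2}\mathbb B$ lie in $\mathcal K$ and have nondecreasing volume. They converge to $\mathcal E^*$.*

*(iv) Let $\mathcal H_t$ be the entropy of $\mathcal N(m_t,\Sigma_t)$. Let $\mathcal H_t^*$ be the supremum of the entropy over all Gaussian laws on action sequences with success probability at least $J_t$. Then $\mathcal H_t^*-\mathcal H_t\to0$.*

The limit depends on neither the initialization nor the step size. The intuition comes from Lemma 3.1(b). In setting (A), the gradient in $\upsilon$ vanishes when the failing disturbances are centered, uncorrelated across steps, and of equal variance. For a distribution on the contact points of an inscribed ellipsoid, this is John's optimality condition.

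Part (iv) bears on the trade-off posed in [16]. In these tasks, plain PG asymptotically explores as much as any Gaussian policy can at the same level of safety.

## 5 Approximate Framework

In this section, we return to the general setting of Section 3 and replace exact gradients with samples. With baseline one, the single-episode REINFORCE estimator [21] is zero on a success. On a failure $\tau$ it equals $\sigma^{-2}(\nabla E_\upsilon(\tau),\,N\sigma^2-2E_\upsilon(\tau))$. Algorithm 1 uses this estimator with step sizes that are proportional to $\sigma^2$ and decrease with the number of failures.

```
Algorithm 1  REINFORCE with learned variance
1: Input: initial parameters υ_0 and ω_0, step size η > 0, ratio ϱ
2: for k = 0, 1, ... do
3:     Run the policy (υ_k, ω_k) until an episode τ_k fails
4:     η_k     ← η (k+1)^(-2/3)
5:     υ_{k+1} ← Π( υ_k + η_k ϱ(σ_k) ∇E_{υ_k}(τ_k) )
6:     ω_{k+1} ← ω_k − η_k ( 2 E_{υ_k}(τ_k) − N σ_k² )
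7: end for
```

**Theorem 5.1.** *Let Assumptions 2.3 and 2.4 hold, and fix $\varrho$, $\underline M$ and $\delta$ as in Section 3. There are $\bar\sigma,\bar\eta>0$ with the following property. If $M(\upsilon_0)\ge\underline M$, $\sigma_0\le\bar\sigma$ and $\eta\le\bar\eta$, then with probability at least $1-\delta$ the iterates of Algorithm 1 satisfy (i), (ii) and (iii) of Theorem 3.2, and the number of failures in the first $T$ episodes is $O((\log\log T)^3)$.*

**Corollary 5.2.** *In setting (A) or (B), let $\varrho$ be constant and let $\Upsilon$ contain $\{M\ge\underline M/2\}$. On the event of Theorem 5.1, $\upsilon_k\to\upsilon^*$ and $\min_{j<k}(r^*-r(\upsilon_j))=O(k^{-1/6})$.*

Thus polynomially many failures in $1/\epsilon$ suffice to reach an $\epsilon$-optimal margin. This bounds failures only. The number of successful episodes between them grows very quickly.

## 6 Conclusions

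We have shown that learning the log-standard deviation of a Gaussian policy induces a preference among optimal controllers. In the convex tasks of Section 4, plain PG finds John's ellipsoid from every initialization. For general dynamics, a regular failure set and a low-variance start with positive margin, it approaches margin-stationary controllers exactly when the step sizes satisfy (6).

The results have three limitations. Outside convex tasks, a margin-stationary point need not be a local maximum. The constants depend on the horizon and are not tracked. Finally, the bias acts slowly with constant step sizes: the effective steps on the margin sum to order $\log(1/\sigma_t)$, which is of order $\log\log t$. Future work could accelerate it by sampling failures deliberately, and could extend the analysis to state-dependent variances.

## A Proofs

Throughout, $c$ and $C$ are positive constants that may change from line to line. They never depend on the iteration or on the current $\sigma$.

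### A.1 Proof of Lemma 3.1

Assumption 2.3 gives $1+E_{\upsilon'}\le e^{C\|\upsilon'-\upsilon\|}(1+E_\upsilon)$. Hence $M$ is bounded on $\Upsilon$. The same inequality provides the domination needed to differentiate (2) twice under the integral sign.

(a) Under the policy, $E_\upsilon/\sigma^2$ is Gamma distributed with shape $N/2$, so $\mathbb E\exp((1-\sigma^2)E_\upsilon/\sigma^2)=\sigma^{-N}$. By Markov's inequality, for $y\ge0$,

$$\mathbb P(E_\upsilon\ge M+y)\le\sigma^{-N}e^{-(1-\sigma^2)(M+y)/\sigma^2}\le\exp\Big(-\frac{M+y/2-C\sigma}{\sigma^2}\Big). \tag{9}$$

Almost every failure has $E_\upsilon\ge M$, so taking $y=0$ gives $M_\sigma\ge M-C\sigma$.

Let $b=2/(1+\kappa)$ and $u=\sigma^b$, so that $\sigma^2u^{-\kappa}=\sigma^b$. By (2) and Assumption 2.4,

$$p\ge c\exp\Big(-u^{-\kappa}-\frac{M+u}{\sigma^2}\Big)\ge\exp\Big(-\frac{M+C\sigma^b}{\sigma^2}\Big). \tag{10}$$

This proves the first claim. Dividing (9) by (10) gives

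$$\mathbb P(E_\upsilon-M\ge y\mid\mathcal F)\le\exp\big((C\sigma^b-y/2)/\sigma^2\big).$$

Integrating this tail bound, truncated at one, proves the second claim.

(b) Up to a constant, the log-density of a trajectory is $\psi=-E_\upsilon e^{-2\omega}-N\omega$. Therefore

$$\nabla\log p=\mathbb E_{\mathcal F}[\nabla\psi],\qquad \nabla^2\log p=\mathbb E_{\mathcal F}[\nabla^2\psi]+\operatorname{Cov}_{\mathcal F}(\nabla\psi). \tag{11}$$

The first identity gives (b).

(c) Both $\|\nabla\psi\|$ and $\|\nabla^2\psi\|$ are at most $C(1+E_\upsilon)/\sigma^2$. By (a), $\mathbb E_{\mathcal F}[E_\upsilon^2]\le C$. The claim follows from (11).

(d) By (11) and (a), there are $G$ and $\ell$ such that $\|\nabla M_\sigma\|\le G$ and

$$\nabla^2M_\sigma=\mathbb E_{\mathcal F}[\nabla^2E_\upsilon]-\sigma^{-2}\operatorname{Cov}_{\mathcal F}(\nabla E_\upsilon)\preceq\ell I .$$

The Lipschitz and concavity properties pass to the uniform limit $M$. Taylor's inequality for $M_\sigma$, combined with (a), gives (4). □

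### A.2 Proof of Theorems 3.2 and 5.1

Index the updates of both algorithms by $k$. They have the common form

$$\upsilon_{k+1}=\Pi(\upsilon_k+\nu_kg_k),\qquad \omega_{k+1}=\omega_k-\eta_ky_k,\qquad \nu_k=\eta_k\varrho(\sigma_k).$$

In the sampled case, $g_k=\nabla E_{\upsilon_k}(\tau_k)$ and $y_k=2E_{\upsilon_k}(\tau_k)-N\sigma_k^2$. A failure occurs almost surely because $p>0$, and $\tau_k$ follows the current policy conditioned on failure. In the exact case, (3) shows that $g_k$ and $y_k$ are the expectations of these quantities, and that $\eta_k=\beta\sigma_k^{q-2}p_k$.

Let $\mathbb E_k$ denote expectation given the first $k$ updates. In both cases, as long as $\sigma_k\le1/2$, Lemma 3.1 gives

$$\mathbb E_kg_k=\nabla M_{\sigma_k}(\upsilon_k),\qquad \mathbb E_k[\|g_k\|^2+y_k^2]\le C,\qquad y_k\ge2M(\upsilon_k)-N\sigma_k^2\ \text{ a.s.} \tag{12}$$

The constants below do not depend on the initial point or on $\eta$.

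**Step 1: the variance decreases.** Let $k^*$ be the first $k$ with $M(\upsilon_k)<M(\upsilon_0)-\delta$, or infinity if there is none. Let $S_k=\sum_{j<k}\eta_j$. For $k<k^*$ we have $M(\upsilon_k)\ge\underline M/2$. If $\bar\sigma$ is small, induction with (12) and Lemma 3.1(a) gives, for $k<k^*$,

$$y_k\ge\underline M/2,\qquad \sigma_k\le\sigma_0e^{-\underline MS_k/2},\qquad p_k\le e^{-\underline M/(4\sigma_k^2)}. \tag{13}$$

In the exact case this implies $\eta_k\le\sigma_k^3$, again for small $\bar\sigma$. In the sampled case we take $\bar\eta\le1$. Thus $\eta_k\le1$ in both cases. For any nonincreasing $\chi\ge0$ and $n\le k^*$, comparison with Riemann sums yields

$$\int_0^{S_n}\chi\le\sum_{k<n}\eta_k\chi(S_k)\le\chi(0)+\int_0^\infty\chi. \tag{14}$$

It follows that $\sum_{k<k^*}\eta_k\sigma_k^b\le C\sigma_0^b$. Moreover, $\sum_{k<k^*}\eta_k^2$ is at most $C\sigma_0^b$ in the exact case and at most $C\eta^2$ in the sampled case.

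**Step 2: a potential function.** We use the Moreau envelope, following [5]. Fix $\lambda\ge\max\{\ell,G^2/(2\delta)\}$ and let

$$W(\upsilon)=\max_{\upsilon'\in\Upsilon}\big\{M(\upsilon')-\lambda\|\upsilon'-\upsilon\|^2\big\}.$$

The objective is strongly concave, so its maximizer $\hat\upsilon$ is unique and continuous in $\upsilon$. With $D(\upsilon)=\|\hat\upsilon-\upsilon\|$, we have

$$0\le W-M\le GD-\lambda D^2\le\delta/2,\qquad M(\hat\upsilon)-M(\upsilon)\ge\lambda D^2. \tag{15}$$

If $D(\upsilon)=0$, then $\upsilon$ is margin-stationary. By (4) and (15),

$$\langle\nabla M_\sigma(\upsilon),\hat\upsilon-\upsilon\rangle\ge\lambda D^2/2-C\sigma^b .$$

Write $D_k=D(\upsilon_k)$. Since $\Pi$ is nonexpansive, for $k<k^*$,

$$W(\upsilon_{k+1})\ge M(\hat\upsilon_k)-\lambda\|\upsilon_k+\nu_kg_k-\hat\upsilon_k\|^2\ge W(\upsilon_k)+\lambda^2\nu_kD_k^2+X_k-Y_k, \tag{16}$$

where

$$X_k=2\lambda\nu_k\langle g_k-\mathbb E_kg_k,\hat\upsilon_k-\upsilon_k\rangle,\qquad Y_k=C\nu_k\sigma_k^b+\lambda\nu_k^2\|g_k\|^2 .$$

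Set $X_k=Y_k=0$ for $k\ge k^*$.

**Step 3: the margin stays positive.** We have $\nu_k\le\varrho(1)\eta_k$ for $k<k^*$. By Step 1, both $\sum_k\mathbb EX_k^2$ and $\sum_k\mathbb EY_k$ can be made arbitrarily small through the choice of $\bar\sigma$ and $\bar\eta$. The $X_k$ are martingale differences. By Doob's and Markov's inequalities, with probability at least $1-\delta/2$,

$$\sup_n\Big|\sum_{k<n}X_k\Big|+\sum_kY_k\le\delta/2. \tag{17}$$

In the exact case nothing is random, so (17) always holds. From now on we work on this event.

If $k^*$ were finite, (15)–(17) would give

$$M(\upsilon_{k^*})\ge W(\upsilon_{k^*})-\delta/2\ge W(\upsilon_0)-\delta\ge M(\upsilon_0)-\delta,$$

a contradiction. Hence $k^*=\infty$.

The series $\sum X_k$ converges almost surely, being a martingale bounded in $L^2$. By (16), the sequence $W(\upsilon_n)-\sum_{k<n}(X_k-Y_k)$ is nondecreasing, and it is bounded. Therefore

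$$W(\upsilon_k)\text{ converges},\qquad \sum_k\nu_kD_k^2\le C. \tag{18}$$

The martingales $\sum\eta_k(y_k-\mathbb E_ky_k)$ and $\sum\nu_k(\|g_k\|-\mathbb E_k\|g_k\|)$, stopped at $k^*$, are also bounded in $L^2$. They too converge almost surely.

**Step 4: the variance vanishes.** We claim that $S_k\to\infty$. In the sampled case, $S_k\ge\eta k^{1/3}$. In the exact case $y_k\le C$, so a bounded $S_k$ would keep $\sigma_k$ bounded away from zero. By (10), $\eta_k$ would then be bounded away from zero, which is a contradiction. By (13), $\sigma_k\downarrow0$.

**Step 5: the case where (6) holds.** By (12) and Step 3, $\omega_0-\omega_k\le CS_k+C'$ for a finite, possibly random $C'$. The monotonicity of $\varrho$ and (14) give

$$\sum_k\nu_k\ge\int_0^\infty\varrho(\sigma_0e^{-Cs-C'})\,\mathrm ds=\infty .$$

By (18), $\liminf D_k=0$. Suppose that $\limsup D_k>2\epsilon>0$. Then there are infinitely many disjoint intervals $[i,j)$ with $D_i>2\epsilon$, $D_k>\epsilon$ on $[i,j)$, and $D_j\le\epsilon$. Uniform continuity of $D$ gives $\|\upsilon_j-\upsilon_i\|\ge c$ on each of them. However, as $i\to\infty$,

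$$\|\upsilon_j-\upsilon_i\|\le\sum_{k=i}^{j-1}\nu_k\|g_k\|\le C\sum_{k=i}^{j-1}\nu_k+o(1)\le\frac C{\epsilon^2}\sum_{k\ge i}\nu_kD_k^2+o(1)\to0 .$$

This contradiction shows that $D_k\to0$. Every limit point is thus margin-stationary, and $M(\upsilon_k)$ converges by (15) and (18).

**Step 6: the case where (6) fails.** By (13) and (14), on every sample path,

$$\sum_{k<k^*}\nu_k\le\varrho(\sigma_0)+\frac2{\underline M}\int_0^{\sigma_0}\varrho(\sigma)\frac{\mathrm d\sigma}\sigma .$$

The right-hand side tends to zero with $\sigma_0$. For small $\bar\sigma$, (12) and Markov's inequality give $\sum_{k<k^*}\nu_k\|g_k\|\le\delta$ with probability at least $1-\delta/2$. On the intersection of this event with (17), the path of $\upsilon_k$ has length at most $\delta$, so it converges. This completes the proof of (i), (ii) and (iii).

**Step 7: part (iv) of Theorem 3.2.** Let $\Delta$ be the increment of $(\upsilon,\omega)$ at iteration $k$. It is a projected gradient step on $\log p$, with step sizes $\nu_k\sigma_k^2$ and $\eta_k\sigma_k^2$ on the two blocks. Both are at most $C\sigma_k^5$, so

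$$\langle\nabla\log p,\Delta\rangle\le-c\,\sigma_k^{-5}\|\Delta\|^2 .$$

For small $\bar\sigma$, we have $\sigma\ge\sigma_k/2$ along the step. By Lemma 3.1(c), the second-order term is at most $C\sigma_k^{-4}\|\Delta\|^2$. Hence $p_{k+1}\le p_k$ for small $\bar\sigma$.

Let $u_k=\sigma_k^{-2}$. By Lemma 3.1(a), $p_k=\exp(-(M_\infty+o(1))u_k)$. Since $\underline M/2\le y_k\le C$,

$$u_{k+1}-u_k=u_k(e^{2\eta_ky_k}-1)=\exp\big(-(M_\infty+o(1))u_k\big).$$

Therefore

$$t=\sum_{k<t}(u_{k+1}-u_k)\exp\big((M_\infty+o(1))u_k\big).$$

The increments tend to zero and $u_k\to\infty$. Comparison with an integral gives $\log t=(M_\infty+o(1))u_t$, which proves both asymptotic claims.

**Step 8: the number of failures in Theorem 5.1.** Let $T_k$ be the number of episodes run in round $k$. Given the past, it is geometric with parameter $p_k$, so $T_k\le p_k^{-1/2}$ has conditional probability at most $p_k^{1/2}$. For $k<k^*$, (13) gives

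$$p_k^{1/2}\le\exp\big(-\tfrac18\underline M\,e^{\underline M\eta k^{1/3}}\big),$$

which is summable. By the Borel–Cantelli lemma, almost surely on $\{k^*=\infty\}$, we have $T_k\ge\exp(\frac18\underline Me^{\underline M\eta k^{1/3}})$ for all large $k$. If round $k$ ends within $T$ episodes, then $T_k\le T$, and so $k=O((\log\log T)^3)$. □

### A.3 Proof of Lemma 4.1

*The assumptions.* The energy $E_\upsilon=\frac12\|\Gamma^{-1}(a-m)\|^2$ is a quadratic polynomial in $a$ whose coefficients are smooth in $\upsilon$. On bounded parameter sets, $1+\|a\|^2\le C(1+E_\upsilon)$. This gives Assumption 2.3.

In the coordinates $\xi$, the measure $\Lambda$ is Lebesgue measure. By convexity of $\mathcal K$, the failure set contains a half-space $\{\langle e,\xi\rangle>r\}$ with $\|e\|=1$ and $r=r(\upsilon)$. Its intersection with $\{\|\xi\|^2\le r^2+2u\}$ contains an open ball of radius $(\sqrt{r^2+2u}-r)/2\ge cu$. This gives Assumption 2.4.

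*Compactness.* On $\mathcal U$ we have $m\in\mathcal K$, $r_0\|\Gamma\|\le\operatorname{diam}\mathcal K$ and $\det\Gamma=1$. So both $\Gamma$ and $\Gamma^{-1}=\operatorname{diag}(e^{-\zeta})(I-L)$ are bounded. Hence so are $\zeta$, $L$ and $f=(I-L)m$. The set $\mathcal U$ is closed because $M$ is continuous.

*The curve in setting (A).* Here (7) is a diffeomorphism from the parameters onto the pairs $(m,\Gamma)$ with $\Gamma$ lower triangular, of positive diagonal and determinant one. By Cholesky factorization, $\mathcal E^*=m^*+r^*\Gamma^*\mathbb B$ for such a $\Gamma^*$. Put

$$m^\theta=(1-\theta)m+\theta m^*,\qquad Q^\theta=(1-\theta)r\Gamma+\theta r^*\Gamma^* .$$

By convexity, $m^\theta+Q^\theta\mathbb B\subseteq\mathcal K$. The matrix $Q^\theta$ is lower triangular, and concavity of the geometric mean gives $(\det Q^\theta)^{1/H}\ge(1-\theta)r+\theta r^*$. Let $\upsilon^\theta$ correspond to $(m^\theta,Q^\theta/(\det Q^\theta)^{1/H})$. Its margin satisfies (8).

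*The curve in setting (B).* The body $\mathcal K$ is symmetric, so $m^*=0$ by uniqueness. A centered ellipsoid $V^{1/2}\mathbb B$ lies in $\mathcal K$ exactly when, for each $h$, its image under $a\mapsto(s_h,a_h)$ lies in $\mathcal X_h$. In terms of support functions, this is a family of linear inequalities on the covariance of $(s_h,a_h)$ under $a\sim\mathcal N(0,V)$. These inequalities therefore hold for

$$V^\theta=(1-\theta)r^2\Gamma\Gamma^T+\theta\Sigma^* .$$

Under $\mathcal N(0,V^\theta)$, let $K_h^\theta$ and $v_h^\theta$ be the coefficient and the residual variance of the regression of $a_h$ on $s_h$. Consider the Markov policy $a_h\sim\mathcal N(K_h^\theta s_h,v_h^\theta)$, and let $\upsilon^\theta$ be its parameter. By induction on $h$, this policy gives every pair $(s_h,a_h)$ the same law as $\mathcal N(0,V^\theta)$ does. Its covariance ellipsoid therefore lies in $\mathcal K$.

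The determinant of its covariance is $\prod_hv_h^\theta$. Since $s_h$ is a linear function of the past actions, $v_h^\theta$ is at least the conditional variance of $a_h$ given those actions. Hence $\prod_hv_h^\theta\ge\det V^\theta$. By Minkowski's determinant inequality,

$$r(\upsilon^\theta)^2\ge(\det V^\theta)^{1/H}\ge(1-\theta)r^2+\theta(r^*)^2\ge\big((1-\theta)r+\theta r^*\big)^2 .$$

The regression is smooth in $V^\theta$, because the covariance of $s_h$ is positive definite on the fixed subspace of reachable states.

*Conclusion.* In both settings, $\upsilon^0=\upsilon$, and $\upsilon^\theta$ is a smooth function of $(\upsilon,r,\theta)$ on the compact set $\mathcal U\times[r_0,r^*]\times[0,1]$. This gives the first bound in (8). Taking $\theta=1$ shows that the margin $r^*$ is attained. Since $\det\Gamma=1$, John's theorem shows that no margin exceeds $r^*$, and that equality forces the ellipsoid to be $\mathcal E^*$. The ellipsoid determines $(m,\Gamma)$, and hence $\upsilon$. □

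### A.4 Proof of Lemma 4.2

Let $\gamma_H$ be the standard Gaussian measure on $\mathbb R^H$. The Gaussian isoperimetric inequality [3, 20] states that, for every closed set $\mathcal Z$ and every $\epsilon\ge0$,

$$\Phi^{-1}(\gamma_H(\mathcal Z+\epsilon\mathbb B))\ge\Phi^{-1}(\gamma_H(\mathcal Z))+\epsilon .$$

Take the convex body $\mathcal Z=\{z:m+\sigma\Gamma z\in\mathcal K\}$, so that $\gamma_H(\mathcal Z)=J$, and let $w=\Phi^{-1}(J)$.

Suppose that $x+c_0\mathbb B\subseteq\mathcal Z$. By convexity, $x+(1+\epsilon)(\mathcal Z-x)$ contains $\mathcal Z+\epsilon c_0\mathbb B$. Therefore

$$\gamma_H\big(x+(1+\epsilon)(\mathcal Z-x)\big)\ge\Phi(w+\epsilon c_0). \tag{19}$$

Equality holds at $\epsilon=0$. Differentiating there gives

$$\int_{\mathcal Z}\big(H-\|z\|^2+\langle x,z\rangle\big)\,\mathrm d\gamma_H\ge c_0\Phi'(w). \tag{20}$$

Also, $\partial_\omega J=\int_{\mathcal Z}(\|z\|^2-H)\,\mathrm d\gamma_H$.

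(a) Here $w>0$. If a point of norm less than $w$ were outside $\mathcal Z$, then $\mathcal Z$ would lie in a half-space of measure less than $J$. So $w\mathbb B\subseteq\mathcal Z$, which means $R\le r$. Now take $x=0$ and $c_0=w$. Then (20) gives $\partial_\omega J<0$, and (19) with $1+\epsilon=\sigma/\sigma'$ gives $R(\upsilon,\sigma')\ge R(\upsilon,\sigma)$.

(b) Choose $C_0$ with $\gamma_H(C_0\mathbb B)\ge1-J_0/2$. The convex set $\mathcal Z\cap C_0\mathbb B$ has volume at least $J_0/2$, and surface area at most that of $C_0\mathbb B$. The volume of a convex body is at most its inradius times its surface area. Hence $\mathcal Z$ contains a ball $x+c_0\mathbb B$ with $\|x\|\le C_0$, where $c_0>0$ depends only on $H$ and $J_0$. For $J_0\le J\le3/4$, the right-hand side of (20) is thus bounded away from zero.

In setting (B), $\mathcal Z$ is symmetric, so we can take $x=0$. Then (20) bounds $|\partial_\omega J|$ from below.

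In setting (A), the left-hand side of (20) equals

$$-\partial_\omega J+\sum_hx_h\,\sigma e^{\zeta_h}\,\partial_{f_h}J .$$

Success requires $a_h$ to lie in a fixed interval of length at most $\operatorname{diam}\mathcal K$. Given the past, $a_h$ has standard deviation $\sigma e^{\zeta_h}$, so $\sigma e^{\zeta_h}\le\operatorname{diam}\mathcal K/J_0$. The left-hand side of (20) is therefore at most $C\|\nabla J\|$. □

### A.5 Proof of Theorem 4.3

**Reaching $J\ge2/3$.** The performance is smooth on the whole parameter space. Along its gradient flow $\int\|\nabla J\|^2\le1$, so the flow exists for all times. The initial performance is positive. By Lemma 4.2(b), the flow reaches $J\ge3/4$ in finite time.

On this finite interval, gradient ascent converges uniformly to the flow as $\alpha\to0$. For small $\alpha$ it therefore stays in a fixed compact set, where it is monotone by smoothness. It reaches an iterate with

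$$J\ge2/3,\qquad R\ge r_0,\qquad \sigma\le\sigma_{\max}, \tag{21}$$

where $r_0>0$ and $\sigma_{\max}$ do not depend on $\alpha$.

**Preserving (21).** Let $\mathcal U=\{r\ge r_0\}$, and let $\Upsilon$ be a ball containing $\mathcal U+\mathbb B$. The bounds of Lemma 3.1(c) hold on $\Upsilon$ for all $\sigma\le\sigma_{\max}$, using compactness for $\sigma\ge1/2$. On $\mathcal U$, Markov's inequality gives $p\le\mathbb P(\|\xi\|\ge r_0)\le C\sigma^4$.

Suppose that iterate $t$ satisfies (21). By Lemma 4.2(a), $\upsilon_t\in\mathcal U$ and $\sigma_{t+1}<\sigma_t$. The update is a gradient step on $\log p$ with step sizes at most $\alpha p_t\le C\alpha\sigma_t^4$. Its length is at most $C\alpha$, so for small $\alpha$ it stays in $\Upsilon$ and keeps $\sigma\ge\sigma_t/2$.

In this region the Hessian of $\log p$ has norm at most $C\sigma_t^{-4}$. For $\alpha$ below a threshold independent of $t$, neither the full step nor its $\upsilon$-component alone increases $p$. By Lemma 4.2(a),

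$$R(\upsilon_{t+1},\sigma_{t+1})\ge R(\upsilon_{t+1},\sigma_t)\ge R(\upsilon_t,\sigma_t).$$

Thus (21) persists. Both $J_t$ and $R_t=R(\upsilon_t,\sigma_t)$ are nondecreasing from then on, and $\upsilon_t$ stays in $\mathcal U$.

**Convergence.** If $\sigma_t$ did not tend to zero, the iterates would remain in a compact set on which $J\ge2/3$. There $\partial_\omega J\le-c$, so $\omega_t\to-\infty$, a contradiction.

We can therefore apply Theorem 3.2 from a sufficiently late iteration, with $\underline M=r_0^2/2$, $\beta=\alpha/H$, $q=0$ and $\varrho\equiv H$. The projection onto $\Upsilon$ is never active. This gives $J_t\to1$, which proves (i).

Every limit point is margin-stationary and belongs to $\mathcal U$. The curve (8) from such a point stays in $\mathcal U$, so stationarity forces its margin to be $r^*$. Hence $\upsilon_t\to\upsilon^*$ and $M_\infty=(r^*)^2/2$. By Theorem 3.2(iv), $2\sigma_t^2\log t\to(r^*)^2$. Together with (7), this proves (ii).

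We have $\mathcal E_t=m_t+R_t\Gamma_t\mathbb B$. Once (21) holds, this ellipsoid lies in $\mathcal K$ because $R_t\le r(\upsilon_t)$, and its volume is proportional to $R_t^H$. Since $\Phi^{-1}(1-p)^2\sim2\log(1/p)$ as $p\to0$, we get $R_t^2\sim2M_{\sigma_t}(\upsilon_t)\to(r^*)^2$. This proves (iii).

Finally, let $\mathcal N(m,\Sigma)$ be a nondegenerate Gaussian with success probability at least $J_t>1/2$. The half-space argument in Appendix A.4 gives $m+\Phi^{-1}(J_t)\Sigma^{1/2}\mathbb B\subseteq\mathcal K$. The volume of this ellipsoid is at most that of $\mathcal E^*$. Therefore

$$0\le\mathcal H_t^*-\mathcal H_t\le H\log(r^*/R_t)\to0,$$

which proves (iv). □

### A.6 Proof of Corollary 5.2

Let $M(\upsilon)\ge\underline M/2$. By (15), $M(\hat\upsilon)\ge M(\upsilon)$, so the curve (8) started at $\hat\upsilon$ stays in $\Upsilon$. Along it, $M$ increases by at least $\theta\,r(\hat\upsilon)(r^*-r(\hat\upsilon))$. The penalty $\lambda\|\cdot-\upsilon\|^2$ increases by at most $C\theta D(\upsilon)+C\theta^2$.

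Since $\hat\upsilon$ maximizes their difference, letting $\theta\to0$ gives $r^*-r(\hat\upsilon)\le CD(\upsilon)$. Also, $r(\hat\upsilon)-r(\upsilon)\le CD(\upsilon)$, because $M$ is Lipschitz and both margins are at least $\sqrt{\underline M}$. Hence $r^*-r(\upsilon_k)\le CD_k$ for all $k$.

Step 5 of Appendix A.2 shows that $D_k\to0$, so $\upsilon_k\to\upsilon^*$ by compactness and uniqueness. Finally, (18) and $\sum_{j<k}\nu_j\ge\varrho\eta k^{1/3}$ give $\min_{j<k}D_j=O(k^{-1/6})$. □
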